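# The Cost of Unknown Sparsity in Richardson Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrapolation improves a simulator by cancelling terms in an expansion of its error. Sparse expansions have recently been proposed as a way to handle a large number $d$ of discretisation parameters, but in practice the terms are not known. This paper determines what it costs not to know them. We assume that simulation cost is multiplicative across parameters, and require the error to be at most a (sufficiently large) constant times the remainder of the expansion. Fix the number $m$ of terms and a degree bound $s\le\infty$. If the terms are known, the cost is bounded independently of $d$. If they are unknown and fidelity levels are discrete, the optimal cost has order $d^{\min\{s,\lfloor\log_2m\rfloor\}}$ for sequential designs and $d^{\min\{s,\lceil\log_2m\rceil\}}$ for fixed designs. For $m\ge2^s$ we also find the leading constant, which is attained using approximate Steiner systems. For continuous levels and finite $s$, we determine the trade-off between cost and stability up to a factor $\log d$.

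## 1 Introduction

A simulator returns an approximation $f(\mathbf x)$ to a quantity $f(\mathbf 0)$, where $\mathbf x$ collects $d$ step sizes or tolerances. Richardson extrapolation combines several runs so that the main terms of an expansion

$$f(\mathbf x)=\sum_{\boldsymbol\alpha\in A}\beta_{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}+R(\mathbf x),\qquad \mathbf 0\in A\subset\mathbb N_0^d,$$

cancel, leaving an error of the size of the residual $R$.

The probabilistic version of Oates et al. (2025) has guarantees that need super-exponentially many runs in $d$. Oates, Howey and Karvonen (2026), henceforth OHK, introduced *Sparse Probabilistic Richardson Extrapolation* (SPRE), for which $|A|$ runs suffice, and gave evidence that $|A|$ is small for complex simulators. Their theory takes $A$ as given and counts runs. Their implementation learns $A$ from data and can choose runs sequentially under a budget, and they leave the theory of budget allocation open (OHK, Remark 6). This raises the question: *how much computation can sparsity save when the index set is unknown?*

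We answer this for costs of the form $\prod_jx_j^{-\gamma}$, with an index set of size at most $m$ and degree at most $s$. There are three main results.

First, on discrete fidelity levels we find the optimal order of the cost in $d$ (Theorem 1). A known index set has dimension-free cost. For an unknown one the exponent is about $\log_2m$, capped at $s$. The logarithm is rounded down for sequential designs and up for fixed designs, so sequential design saves either a factor of order $d$ or only a constant.

Second, on the same levels we find the leading constant when $m\ge2^s$ (Theorem 2). In this range sparsity saves asymptotically nothing, since the same budget extrapolates every polynomial of degree $s$ exactly. For $\gamma=1$, the optimal design is asymptotically cheaper by a factor $2^{-s}\binom{2s}{s}$ than the best design that is unisolvent for these polynomials, as SPRE would require.

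Third, on continuous levels and for finite $s$, the cost can be lowered by accepting a larger constant in the error bound. We determine this trade-off up to a logarithm (Theorem 3).

Section 2 gives the set-up and two baselines. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses related work and limitations. Proofs are in Appendix A.

## 2 Background

### 2.1 Set-Up

#### 2.1.1 Notation

Let $[d]=\{1,\dots,d\}$. For $\boldsymbol\ell\in\mathbb N_0^d$ write

$$|\boldsymbol\ell|=\sum_j\ell_j,\qquad \pi(\boldsymbol\ell)=\prod_j(\ell_j+1),\qquad 2^{-\boldsymbol\ell}=(2^{-\ell_1},\dots,2^{-\ell_d}).$$

Let $\mathcal P_A$ be the span of the monomials $\mathbf x^{\boldsymbol\alpha}$, $\boldsymbol\alpha\in A$. A finite set is *unisolvent* for a polynomial space if no non-zero member of the space vanishes on it.

For $m\ge2$ and $s\in\{1,2,\dots,\infty\}$, let $\Sigma_{m,s}$ be the set of polynomials of degree at most $s$ with at most $m-1$ non-constant terms. This is the union of the spaces $\mathcal P_A$ over index sets $A\ni\mathbf 0$ of size at most $m$ and degree at most $s$. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $m$, $s$ and the exponent $\gamma$ below.

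#### 2.1.2 Standing Assumptions

The simulator is defined on $\mathcal X=\{\mathbf 0\}\cup T^d$, where $T$ is the set of fidelity levels, and $\|\cdot\|$ is the supremum norm on $\mathcal X$. Units are chosen so that $\mathbf 1$ is the coarsest setting at which the expansion is to be used. Coordinate $j$ of $\mathbf x$ is *refined* if $x_j<1$.

The levels are *continuous* if $T=(0,1]$, and *discrete* if

$$\{2^{-\ell}:\ell\in\mathbb N_0\}\subseteq T\subseteq\{1\}\cup(0,\tfrac12].$$

The discrete case includes mesh halving and the levels $\{1/n:n\in\mathbb N\}$ of OHK, Example 1.

A run at $\mathbf x\in T^d$ costs

$$c(\mathbf x)=\prod_{j=1}^dx_j^{-\gamma},\qquad\gamma>0,$$

and a finite design $X\subset T^d$ costs $c(X)=\sum_{\mathbf x\in X}c(\mathbf x)$. The case $\gamma=1$ counts the cells of a Cartesian grid, and is the cost used to illustrate experimental design in OHK, Section 3.3.

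#### 2.1.3 Extrapolation Cost

A *method* performs finitely many runs and returns an estimate $\hat f$, which may be any function of the data. It is *fixed* if the runs are chosen in advance, and *sequential* if each may depend on earlier outputs. Its cost is the supremum over $f$ of the total cost of its runs.

**Definition 1 (Stability).** A method is *$\Lambda$-stable* for a set $\mathcal S$ of polynomials if

$$|\hat f-f(\mathbf 0)|\le\Lambda\|f-p\|\qquad\text{for all }f:\mathcal X\to\mathbb R\text{ and all }p\in\mathcal S.\tag{1}$$

The infimal costs of fixed and sequential methods that are $\Lambda$-stable for $\Sigma_{m,s}$ are denoted $C_{\rm fix}(d,\Lambda)$ and $C_{\rm seq}(d,\Lambda)$.

Applied to $\mathbf x\mapsto f(h\mathbf x)$, the bound (1) gives an error of at most $\Lambda\sup_{h\mathcal X}|R|$. This is the acceleration guarantee of OHK, Theorem 1. Taking $\mathcal S=\Sigma_{m,s}$ asks for that guarantee without knowledge of $A$.

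To treat both kinds of method at once, let

$$(C,M)=(C_{\rm seq},\,m)\quad\text{or}\quad(C,M)=(C_{\rm fix},\,2m-1).\tag{2}$$

### 2.2 Extrapolation along a Ray

The number of runs need not depend on $d$. The restriction of a polynomial of degree $s$ to the diagonal is univariate, so the $s+1$ runs $\mathbf 1,2^{-1}\mathbf 1,\dots,2^{-s}\mathbf 1$ recover its constant term, whatever $A$ may be. However, the last run costs $2^{\gamma sd}$. This classical construction is the reason that we measure cost and not the number of runs.

### 2.3 Extrapolation with a Known Index Set

When $A$ is known, Richardson elimination can be applied one term at a time.

**Proposition 1 (Known index set).** *For every $A\ni\mathbf 0$ with $|A|\le m$, there is a fixed linear method that is $(1+3^{m-1})$-stable for $\mathcal P_A$ and costs at most $(1+2^\gamma)^{m-1}$.*

The proof is in Appendix A.1. Any growth in $d$ below is therefore due to $A$ being unknown.

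## 3 Methods

### 3.1 The Cost of an Unknown Index Set

A run that halves $b$ coordinates costs $2^{\gamma b}$ and refines $\binom bk$ sets of $k$ coordinates. The lowest price per set is

$$\kappa_k=\min_{b\ge k}\;2^{\gamma b}\Big/\binom bk .$$

For $\gamma=1$ the minimum is attained at $b=2k-1$ and $b=2k$, so that $\kappa_k=4^k/\binom{2k}{k}$.

**Theorem 1 (Optimal order of the cost).** *Let the levels be discrete and put $k=\min\{s,\lfloor\log_2M\rfloor\}$.*

*(i) For all $d\ge k$ and all $\Lambda$,*
$$C(d,\Lambda)\ge\kappa_k\binom dk.$$
*The same bound holds for methods that are only required to be exact on $\Sigma_{m,s}$.*

*(ii) There is a $\Lambda_0$, independent of $d$, such that $C(d,\Lambda)=O(d^k)$ for $\Lambda\ge\Lambda_0$.*

*Consequently, for $\Lambda\ge\Lambda_0$,*

$$C_{\rm seq}(d,\Lambda)\asymp d^{\min\{s,\lfloor\log_2m\rfloor\}},\qquad C_{\rm fix}(d,\Lambda)\asymp d^{\min\{s,\lceil\log_2m\rceil\}}.$$

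The proof is in Appendix A.3. For $s=\infty$, the fixed method samples a hyperbolic cross. The sequential method uses a smaller cross to find one variable that affects the output, extrapolates that variable to zero, and repeats.

**Remark 1 (Randomisation).** Suppose that a randomised method keeps to its budget and satisfies (1) with probability at least $1-\delta$ for each $f$ and $p$, where $\delta<\frac12$. The lower bounds in Theorems 1 and 3 then hold with an extra factor $1-2\delta$. They therefore constrain any implementation of SPRE with this guarantee, however it selects its index set, kernel and design.

**Remark 2 (Growing index sets).** Part (i) is non-asymptotic, and the binomial theorem gives $\kappa_k\ge(2^\gamma-1)^k$. With $m=d+1$ and $s=\infty$, the cost is thus at least $d^{(1-o(1))\log_2d}$. An index set whose size is linear in $d$ does not by itself permit polynomial cost.

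### 3.2 Optimal Designs from Steiner Systems

The classical splitting design for degree $s$ is $\{2^{-\boldsymbol\ell}:|\boldsymbol\ell|\le s\}$ (Liem et al., 1995; OHK, Proposition 1). For large $d$, most of its cost goes on halving each set of $s$ coordinates separately. We instead halve larger blocks of coordinates, chosen so that each $s$-set lies in exactly one block.

**Theorem 2 (Sharp constant).** *Let the levels be discrete and $s<\infty$. For $d\ge s$ there are designs $X^*$ with*

$$c(X^*)=(1+o(1))\,\kappa_s\binom ds\qquad(d\to\infty)$$

*that have the following properties.*

*(i) A linear rule on $X^*$ returns $p(\mathbf 0)$ for every polynomial $p$ of degree at most $s$.*

*(ii) For every $m$ there are a $\Lambda_0$, independent of $d$, and an estimator on $X^*$, not necessarily linear, that is $\Lambda_0$-stable for $\Sigma_{m,s}$.*

*Hence, if $2^s\le M$ and $\Lambda\ge\Lambda_0$,*

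$$C(d,\Lambda)=(1+o(1))\,\kappa_s\binom ds.$$

*In contrast, every design that is unisolvent for degree $s$ costs at least $2^{\gamma s}\binom ds$.*

The proof is in Appendix A.4. The splitting design attains the last bound asymptotically. For $\gamma=1$, the price of unisolvency is therefore the factor $2^{-s}\binom{2s}s$, which equals $1.5$, $2.5$ and $4.375$ for $s=2,3,4$.

For fixed designs, the obstruction does not rely on finely tuned coefficients. It also appears in the regime studied by OHK, where the simulator is fixed and the design shrinks.

**Proposition 2 (Generic simulators).** *Let the levels be discrete, let $1\le k\le d$, and let $X$ be a design with $c(X)<\kappa_k\binom dk$. There is an index set $A$ of size $2^k$ and degree $k$ with the following property. For any sequence $h_i\to0$ in $(0,1]$ and any Borel estimators $\hat f_i$ based on the values of $f$ on $h_iX$,*

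$$\limsup_{i\to\infty}h_i^{-k}\,|\hat f_i-f(\mathbf 0)|>0\qquad\text{for Lebesgue-almost every }f\in\mathcal P_A.$$

The proof is in Appendix A.5. By Taylor's theorem, the rule in Theorem 2(i) with $s=k$ has error $O(h^{k+1})$ for every $f\in C^{k+1}([0,1]^d)$. So $\kappa_k\binom dk$ is asymptotically the least cost of a fixed design that achieves order $k+1$ on all smooth simulators.

### 3.3 Continuous Fidelity Levels

On continuous levels, many coordinates can be refined slightly at little cost, but the resulting small differences amplify the residual. To describe the balance, define for $1\le\nu\le s$

$$D_\nu=\max\{|\mathbf r|:\ \pi(\mathbf r)\le M,\ |\mathbf r|\le s,\ r_j\le\nu\text{ for all }j\},$$

where $\mathbf r$ ranges over multi-indices of any length. Note that $D_1=\min\{s,\lfloor\log_2M\rfloor\}$. An admissible $\mathbf r$ has at most $D_1$ non-zero entries, so $D_\nu\le\nu D_1$.

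**Theorem 3 (Cost versus stability).** *Let the levels be continuous and $s<\infty$, and put*

$$\Phi(d,\Lambda)=\max\Big\{1,\ \max_{1\le\nu\le s}\big(d^{D_\nu}/\Lambda\big)^{1/\nu}\Big\}.$$

*There is a $\Lambda_0\ge1$, independent of $d$, such that for all $d\ge2$ and $\Lambda\ge\Lambda_0$,*

$$\Phi(d,\Lambda)\lesssim C(d,\Lambda)\lesssim\Phi(d,\Lambda)\log d.$$

The proof is in Appendix A.6. For fixed $\Lambda$ the lower bound has order $d^{D_1}$, which the methods of Theorem 1 attain. Continuous levels thus reduce the order of the cost only if $\Lambda$ is allowed to grow with $d$.

## 4 Illustrations

Throughout this section $\gamma=1$.

**Three terms.** Let $m=3$ and $s\ge2$, with discrete levels. The simulators $1+x_ix_j$ and $x_i+x_j$ have different limits, yet they agree unless both $i$ and $j$ are refined. A fixed design must therefore refine every pair, at cost at least $\frac83\binom d2$. A sequential design needs only $O(d)$, and knowledge of $A$ reduces this to $O(1)$.

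**A block design.** Let $d=3$ and $s=2$. Write $f_j(t)$ for the output when $x_j=t$ and the other coordinates equal $1$. The construction of Theorem 2, with the single block $\{1,2,3\}$, gives

$$\hat f=7f(\mathbf 1)-6\sum_{j=1}^3f_j(\tfrac12)+\frac83\sum_{j=1}^3f_j(\tfrac14)+4f(\tfrac12,\tfrac12,\tfrac12).$$

This rule is exact for all quadratics and uses 8 runs of total cost 27. The splitting design uses 10 runs of total cost 31.

**A trade-off curve.** Consider fixed designs on continuous levels with $m=5$ and $s=8$, so that $M=9$. Then $(D_1,\dots,D_8)=(3,4,4,4,5,6,7,8)$. For $\Lambda=d^\theta$ with $\theta>0$, the optimal cost is

$$d^{\max\{3-\theta,\;2-\theta/2,\;1-\theta/8,\;0\}+o(1)}.$$

## 5 Discussion

Under a multiplicative cost, a small index set gives dimension-free extrapolation when it is known. When it is unknown and the stability constant is bounded, each doubling of its size costs a further factor of order $d$, until the cost of the dense problem is reached.

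**Related Work.** The role of $\log_2m$ is known in sparse interpolation over the field of two elements. There, products $\prod_j(1-x_j)$ and Hamming balls of radius about $\log_2m$ govern the number of deterministic queries (Clausen et al., 1991; Roth and Benedek, 1991). Our hard instances are of this kind. Here the number of queries is no obstacle (Section 2.2), and the lower bounds come from their cost.

The algebra in Lemma 2 is also known. It underlies the hyperbolic cross in multivariate Prony methods (Sauer, 2018) and cone-size arguments in identity testing (Forbes et al., 2018). Those works concern exact data, whereas (1) requires stability uniformly in the dimension and the exponents.

Hinrichs and Novak (2007) reduced the size of cubature rules by replacing the top layer of a Smolyak rule, and Victoir (2004) used combinatorial designs for a similar purpose. Theorem 2 brings these ideas to extrapolation and supplies a matching lower bound. Bisection to find a relevant variable is standard in learning theory (Blum et al., 1995). Muñoz-Echániz and Reisinger (2026) combine multivariate extrapolation with sparse grids, for an expansion of prescribed form.

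**Future Research Directions.** Our lower bounds rely on the multiplicative cost, and concern removal of the whole $m$-term expansion, not only its leading order. The coarsest scale is taken as given and is not optimised. The upper bounds count simulation cost only, and their constants come partly from compactness. It remains open to find the leading constant when $2^s>M$, and to decide whether the logarithm in Theorem 3 is needed.

## Appendix A: Proofs

For $S\subseteq[d]$ let $q_S(\mathbf x)=\prod_{j\in S}(1-x_j)$. This polynomial has $2^{|S|}$ terms, equals $1$ at $\mathbf 0$, and vanishes unless every coordinate in $S$ is refined.

### A.1 Proof of Proposition 1

For each $\boldsymbol\alpha\in A\setminus\{\mathbf 0\}$ choose $j(\boldsymbol\alpha)$ with $\alpha_{j(\boldsymbol\alpha)}\ge1$, and expand

$$w(\mathbf z)=\prod_{\boldsymbol\alpha\in A\setminus\{\mathbf 0\}}\frac{z_{j(\boldsymbol\alpha)}-2^{-\alpha_{j(\boldsymbol\alpha)}}}{1-2^{-\alpha_{j(\boldsymbol\alpha)}}}=\sum_{|\boldsymbol\ell|\le m-1}w_{\boldsymbol\ell}\mathbf z^{\boldsymbol\ell}.$$

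The absolute values of the coefficients of each factor sum to at most $3$. For $p=\sum_{\boldsymbol\alpha\in A}\beta_{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}$ we therefore have

$$\sum_{\boldsymbol\ell}w_{\boldsymbol\ell}\,p(2^{-\boldsymbol\ell})=\sum_{\boldsymbol\alpha}\beta_{\boldsymbol\alpha}w(2^{-\boldsymbol\alpha})=p(\mathbf 0),\qquad\sum_{\boldsymbol\ell}|w_{\boldsymbol\ell}|\le3^{m-1}.\tag{3}$$

So $\hat f=\sum w_{\boldsymbol\ell}f(2^{-\boldsymbol\ell})$ is $(1+3^{m-1})$-stable. At most $\binom{m-1}i$ non-zero weights have $|\boldsymbol\ell|=i$, and each such run costs $2^{\gamma i}$. Summing over $i$ gives the cost bound. ∎

### A.2 Definitions and Technical Lemmas

#### A.2.1 A Covering Bound

**Lemma 1.** *Let $M$ be as in (2) and put $\eta=1/(\Lambda+2)$. Let $\mathcal Q$ be a finite indexed family of polynomials $q\in\Sigma_{M,s}$ with $q(\mathbf 0)=1$ and $q\ge0$ on $[0,1]^d$. Suppose that*

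$$\#\{q\in\mathcal Q:q(\mathbf x)>\eta\}\le c(\mathbf x)/\kappa\qquad\text{for all }\mathbf x\in T^d.$$

*Then a method that is $\Lambda$-stable for $\Sigma_{m,s}$, with failure probability at most $\delta$, costs at least $(1-2\delta)\kappa|\mathcal Q|$. For methods that are only exact on $\Sigma_{m,s}$, the same statement holds with $\eta=0$.*

*Proof.* Let $X$ be the possibly random set of runs made on the zero function. Fix $q\in\mathcal Q$ and choose $p$ so that both $p$ and $p+q$ lie in $\Sigma_{m,s}$. In the sequential case take $p=0$. In the fixed case $q$ has at most $2m-2$ non-constant terms, and we let $-p$ be a sum of at most $m-1$ of them, leaving at most $m-1$.

Put $f=p+\max\{q-\eta,0\}$. Then $\|f-(p+q)\|\le\eta$ and $f(\mathbf 0)=p(\mathbf 0)+1-\eta$. The guarantee requires the output $p(\mathbf 0)$ on input $p$. On input $f$ it requires an output strictly above $p(\mathbf 0)$, because $1-\eta-\Lambda\eta>0$.

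Use the same random seed for both inputs. If $q\le\eta$ on $X$, the method makes the runs $X$ and sees the same data in both cases, so one of the two guarantees fails. Hence, with probability at least $1-2\delta$, some $\mathbf x\in X$ has $q(\mathbf x)>\eta$. Summing over $q$ gives $(1-2\delta)|\mathcal Q|\le\mathbb E\,c(X)/\kappa$. ∎

#### A.2.2 Norming Designs

A design $X$ is *$L$-norming* for $\mathcal S$ if $|p(\mathbf 0)|\le L\max_X|p|$ for all $p\in\mathcal S$. A function $F:\mathbb N_0^n\to\mathbb R$ has *rank at most $M$* if every finite submatrix of $[F(\mathbf u+\mathbf v)]_{\mathbf u,\mathbf v}$ has rank at most $M$. This holds when $F(\boldsymbol\ell)=\sum_{i=1}^Ma_i\mathbf z_i^{\boldsymbol\ell}$, and it is preserved by pointwise limits.

**Lemma 2.** *If $F\neq0$ has rank at most $M$, then the lexicographically first $\boldsymbol\ell$ with $F(\boldsymbol\ell)\neq0$ satisfies $\pi(\boldsymbol\ell)\le M$.*

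*Proof.* Consider the submatrix $[F(\mathbf u+(\boldsymbol\ell-\mathbf v))]$, indexed by $\mathbf u,\mathbf v\le\boldsymbol\ell$ componentwise. It has size $\pi(\boldsymbol\ell)$ and diagonal entries $F(\boldsymbol\ell)$. Its entries vanish when $\mathbf u$ precedes $\mathbf v$ lexicographically. It is therefore triangular and non-singular. ∎

**Lemma 3 (Hyperbolic cross).** *For every $M\ge2$, the design $H_M=\{2^{-\boldsymbol\ell}:\pi(\boldsymbol\ell)\le M\}$ is $L_M$-norming for $\Sigma_{M,\infty}$, where $L_M$ depends only on $M$.*

*Proof.* Given $p$, choose one variable from each non-constant term and set all unchosen variables to $1$. This preserves the constant term, and the values of the new polynomial on its own cross are values of $p$ on $H_M$. It is thus enough to prove the claim in each fixed dimension $n\le M-1$.

Write $F(\boldsymbol\ell)=p(2^{-\boldsymbol\ell})=\sum_{\boldsymbol\alpha}\beta_{\boldsymbol\alpha}(2^{-\boldsymbol\alpha})^{\boldsymbol\ell}$, which has rank at most $M$. Let $\mu$ be the maximum of $|F|$ on the box $\{0,\dots,M-1\}^n$. By (3), $|p(\mathbf 0)|\le3^{M-1}\mu$.

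In coordinate $j$, the function $F$ satisfies the linear recurrence with characteristic polynomial $\prod_{\boldsymbol\alpha}(z-2^{-\alpha_j})$. This is monic of degree at most $M$, and the absolute values of its coefficients sum to at most $2^M$. Induction on $|\boldsymbol\ell|$ gives

$$|F(\boldsymbol\ell)|\le2^{M|\boldsymbol\ell|}\mu.\tag{4}$$

If the claim fails, there are $p_i\in\Sigma_{M,\infty}$ with $|p_i(\mathbf 0)|>i\max_{H_M}|p_i|$. Normalise them so that $\mu=1$. Then $\max_{H_M}|p_i|\le3^{M-1}/i$. By (4), a subsequence of the associated $F_i$ converges pointwise. The limit has rank at most $M$, has maximum modulus $1$ on the box, and vanishes wherever $\pi(\boldsymbol\ell)\le M$. This contradicts Lemma 2. ∎

#### A.2.3 From Norming Designs to Methods

The first construction is the extension formula of McShane (1934).

**Lemma 4 (Fixed methods).** *Let $X$ be $L$-norming for $\Sigma_{2m-1,s}$, and define*

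$$\hat f=\inf_{p\in\Sigma_{m,s}}\Big\{p(\mathbf 0)+L\max_X|f-p|\Big\}.$$

*Then $|\hat f-p(\mathbf 0)|\le L\max_X|f-p|$ for all $p\in\Sigma_{m,s}$. In particular, the method is $(L+1)$-stable for $\Sigma_{m,s}$.*

*Proof.* The upper bound on $\hat f$ holds by definition. For any $p'\in\Sigma_{m,s}$ we have $p-p'\in\Sigma_{2m-1,s}$, so

$$p(\mathbf 0)-p'(\mathbf 0)\le L\max_X|f-p|+L\max_X|f-p'|.$$

Rearranging and taking the infimum over $p'$ gives the lower bound. ∎

A sequential method needs a norming design only for $m$ terms.

**Lemma 5 (Sequential methods).** *Let $X$ be $L$-norming for $\Sigma_{m,s}$, with every point of cost $O(1)$. Suppose that for each $\mathbf x\in X$ and $p\in\Sigma_{m,s}$, at most $K=O(1)$ of the refined coordinates of $\mathbf x$ appear in $p$. Then there is a sequential method that is $O(L)$-stable for $\Sigma_{m,s}$ and costs $O(c(X)+\log d)$.*

*Proof.* Fix $f$ and $p\in\Sigma_{m,s}$, and put $\varepsilon=\|f-p\|$. The method will use neither $p$ nor $\varepsilon$. Note that $L\ge1$, since constants lie in $\Sigma_{m,s}$.

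*Partial extrapolation.* For $J\subseteq[d]$ with $|J|\le m$, let $p_J$ be $p$ with the variables in $J$ set to zero. Given $\mathbf x\in T^d$, replace its coordinates in $J$ by a common value $t$. Then $p$ becomes a univariate member of $\Sigma_{m,\infty}$ with constant term $p_J(\mathbf x)$. By Lemmas 3 and 4 in dimension one, the runs $t=1,2^{-1},\dots,2^{-(2m-2)}$ yield an estimate $g_J(\mathbf x)$ with

$$|g_J(\mathbf x)-p_J(\mathbf x)|\le\tau:=L_{2m-1}\,\varepsilon,$$

at cost $O(c(\mathbf x))$.

*The method.* Start with $J=\emptyset$ and perform $m$ rounds of the following steps.

1. Compute $\Delta=\max_{\mathbf x\in X}|g_J(\mathbf x)-g_J(\mathbf 1)|$ and a maximiser $\mathbf x^*$. Record $\Delta$ and $g_J(\mathbf 1)$.
2. For $0\le a\le d$, let $\mathbf z_a$ agree with $\mathbf x^*$ in the first $a$ coordinates and equal $1$ in the rest. Starting from $(0,d]$, repeatedly bisect the current integer interval, keeping the half $(a,b]$ with the larger value of $|g_J(\mathbf z_b)-g_J(\mathbf z_a)|$.
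3. When a single coordinate $j$ remains, add it to $J$.

Return the value $g_J(\mathbf 1)$ recorded in a round with the smallest $\Delta$. Since $c(\mathbf z_a)\le c(\mathbf x^*)$, the cost is as stated.

*Small $\Delta$ certifies accuracy.* Applying the norming property to $p_J-p_J(\mathbf 1)\in\Sigma_{m,s}$ shows that, in every round,

$$|g_J(\mathbf 1)-f(\mathbf 0)|\le\varepsilon+\tau+L(\Delta+2\tau).\tag{5}$$

*Large $\Delta$ removes a term.* Suppose that $\Delta>12\cdot2^K\tau$. For $I=(a,b]$ let $\omega(I)=|p_J(\mathbf z_b)-p_J(\mathbf z_a)|$. Let $n(I)$ count the coordinates in $I$ that are refined in $\mathbf x^*$ and appear in $p_J$. We claim that every retained interval satisfies

$$\omega(I)+8\tau>12\cdot2^{n(I)}\tau,\tag{6}$$

and hence $\omega(I)>4\tau$. This holds initially, because $\omega\ge\Delta-2\tau$ and $n\le K$. For the inductive step there are two cases.

- One half has $n=0$. Its measured increment is at most $2\tau$, while that of the other half exceeds $2\tau$. The other half is kept, and $\omega$ and $n$ are unchanged.
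- Both halves have $n\ge1$. The retained half $I'$ has $n(I')\le n(I)-1$ and $\omega(I')\ge\omega(I)/2-4\tau$. Thus $\omega(I')+8\tau\ge(\omega(I)+8\tau)/2$.

This proves (6). The final interval has $\omega>0$, so $x_j$ appears in $p_J$, and adding $j$ to $J$ removes a non-constant term.

There are at most $m-1$ such terms, so some round has $\Delta\le12\cdot2^K\tau$. By (5), the returned value has error $O(L\varepsilon)$. ∎

### A.3 Proof of Theorem 1

(i) Take $\mathcal Q=\{q_S:|S|=k\}$, which lies in $\Sigma_{M,s}$. If $\mathbf x$ has $b$ refined coordinates, then exactly $\binom bk$ of these polynomials are positive at $\mathbf x$. Since the levels are discrete,

$$c(\mathbf x)\ge2^{\gamma b}\ge\kappa_k\binom bk.\tag{7}$$

Now apply Lemma 1.

(ii) An index with $\pi(\boldsymbol\ell)\le M$ has $|\boldsymbol\ell|\le M-1$ and at most $\lfloor\log_2M\rfloor$ non-zero entries. So $H_M$ consists of $O(d^{\lfloor\log_2M\rfloor})$ points, each of cost $O(1)$. Combine Lemma 3 with Lemma 4 in the fixed case, and with Lemma 5 for $K=\lfloor\log_2m\rfloor$ in the sequential case. This gives an $O(1)$-stable method of cost $O(d^{\lfloor\log_2M\rfloor})$.

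If $s<\lfloor\log_2M\rfloor$, use instead the fixed method of Theorem 2(ii), which is constructed independently below and costs $O(d^s)$. The final statement follows from $\lfloor\log_2(2m-1)\rfloor=\lceil\log_2m\rceil$. ∎

### A.4 Proof of Theorem 2

*The design.* Let $b$ attain the minimum defining $\kappa_s$. The theorem of Rödl (1985) states that, for fixed $b\ge s$, there is a family of $b$-subsets of $[d]$ such that each $s$-subset lies in at most one member and only $o(d^s)$ lie in none. Add each uncovered $s$-subset as a block of its own. In the resulting family $\mathcal B$, every $s$-subset lies in exactly one block.

Let $\mathbf x_B$ equal $\frac12$ on $B$ and $1$ elsewhere. Let $\Gamma$ be the set of $\boldsymbol\ell$ with $|\boldsymbol\ell|\le s$ and fewer than $s$ non-zero entries. Define

$$X^*=\{2^{-\boldsymbol\ell}:\boldsymbol\ell\in\Gamma\}\cup\{\mathbf x_B:B\in\mathcal B\}.$$

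The first part costs $O(d^{s-1})$, and the second costs $(1+o(1))\,2^{\gamma b}\binom ds/\binom bs$. This is the stated cost.

*Part (i).* The Newton polynomials

$$N_{\boldsymbol\ell}(\mathbf x)=\prod_{j=1}^d\prod_{i=0}^{\ell_j-1}(1-2^ix_j),\qquad|\boldsymbol\ell|\le s,$$

form a basis for degree at most $s$, and $N_{\boldsymbol\ell}(2^{-\boldsymbol\ell'})\ne0$ if and only if $\boldsymbol\ell\le\boldsymbol\ell'$ componentwise. Those with $\boldsymbol\ell\notin\Gamma$ are the $q_S$ with $|S|=s$. So we may write

$$p=p_0+\sum_{|S|=s}a_Sq_S,\qquad p_0=\sum_{\boldsymbol\ell\in\Gamma}a_{\boldsymbol\ell}N_{\boldsymbol\ell}.$$

The $q_S$ vanish on the first part of $X^*$, so the data there determine $p_0$ through a triangular linear system. Moreover $p(\mathbf x_B)-p_0(\mathbf x_B)=2^{-s}\sum_{S\subseteq B}a_S$. Since each $S$ lies in exactly one block,

$$p(\mathbf 0)=p_0(\mathbf 0)+2^s\sum_{B\in\mathcal B}\big(p(\mathbf x_B)-p_0(\mathbf x_B)\big).\tag{8}$$

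The right-hand side is linear in the data.

*Part (ii).* A polynomial $p\in\Sigma_{2m-1,s}$ involves a set $V$ of at most $(2m-2)s$ variables, and its Newton expansion uses only indices supported in $V$. The coefficients of $p_0$ then solve a triangular system whose matrix depends only on $|V|$ and $s$. Hence $\sup_{[0,1]^d}|p_0|\lesssim\max_{X^*}|p|$.

Only blocks containing an $s$-subset of $V$ contribute to (8), and there are at most $\binom{|V|}s$ of these. So $X^*$ is $O(1)$-norming for $\Sigma_{2m-1,s}$, and Lemma 4 applies. When $2^s\le M$, Theorem 1(i) gives the matching lower bound.

*Unisolvent designs.* On a unisolvent design, the $\binom ds$ polynomials $q_S$ with $|S|=s$ have linearly independent vectors of values. These vectors are supported on points with at least $s$ refined coordinates. The design therefore has at least $\binom ds$ such points, each of cost at least $2^{\gamma s}$. ∎

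### A.5 Proof of Proposition 2

By (7), some $q_S$ with $|S|=k$ vanishes on $X$. Let $A$ be its set of exponents, and put

$$v_h(\mathbf x)=\prod_{j\in S}(h-x_j)\in\mathcal P_A.$$

Then $v_h$ vanishes on $hX$ and $v_h(\mathbf 0)=h^k$. For $h\le1$, its coefficients are bounded by $1$.

Suppose that $h_i^{-k}|\hat f_i-f(\mathbf 0)|\to0$ on a subset of $\mathcal P_A$ of positive measure. By Egorov's theorem, the convergence is uniform on some set $E$ of positive measure. By Steinhaus's theorem, $E-E$ contains a neighbourhood of zero. So there is a $\lambda>0$ with $\lambda v_{h_i}\in E-E$ for all $i$.

For each $i$, two members of $E$ thus give the same data on $h_iX$, while their limits differ by $\lambda h_i^k$. One of them has error at least $\lambda h_i^k/2$, which contradicts uniform convergence. ∎

### A.6 Proof of Theorem 3

Put $n=(M-1)s$ and $k=D_1$. At least one run is always needed, so $C\ge1$. For $d\le n$ the function $\Phi$ is bounded, and the methods of Theorem 1(ii) remain available and have bounded cost. We may therefore assume $d>n$.

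**Lower bound.** Fix $\nu$, and let $(r_1,\dots,r_t)$, with positive entries, attain $D_\nu$. Let $\mathcal Q$ consist of the polynomials

$$\prod_{i=1}^t(1-x_{j_i})^{r_i},$$

indexed by tuples of distinct $j_1,\dots,j_t\in[d]$. Each has $\pi(\mathbf r)\le M$ terms and degree at most $s$, and $|\mathcal Q|\gtrsim d^t$.

For $\mathbf x\in T^d$ let $\sigma=\sum_j(1-x_j)$, so that $c(\mathbf x)\ge e^{\gamma\sigma}$. Since $r_i/\nu\le1$, concavity gives

$$\#\{q\in\mathcal Q:q(\mathbf x)>\eta\}\le\eta^{-1/\nu}\prod_{i=1}^t\sum_{j=1}^d(1-x_j)^{r_i/\nu}\le\eta^{-1/\nu}d^t\Big(\frac\sigma d\Big)^{D_\nu/\nu}\lesssim\eta^{-1/\nu}d^{\,t-D_\nu/\nu}c(\mathbf x).$$

Lemma 1 yields $C\gtrsim(d^{D_\nu}/(\Lambda+2))^{1/\nu}$. Maximising over $\nu$ gives $C\gtrsim\Phi$.

**Upper bound.** *Step 1: a large Taylor coefficient.* For non-zero $p=\sum\beta_{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}\in\Sigma_{M,s}$, write $p(\mathbf 1-\mathbf y)=\sum_{|\mathbf r|\le s}a_{\mathbf r}\mathbf y^{\mathbf r}$. The function

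$$F(\mathbf r)=\partial_{\mathbf z}^{\mathbf r}\,p(e^{-z_1},\dots,e^{-z_d})\big|_{\mathbf z=\mathbf 0}=\sum_{\boldsymbol\alpha}\beta_{\boldsymbol\alpha}(-\boldsymbol\alpha)^{\mathbf r}$$

has rank at most $M$. Since $1-e^{-z}=z+O(z^2)$, the lexicographically first $\mathbf r$ with $a_{\mathbf r}\ne0$ is also the first with $F(\mathbf r)\neq0$. By Lemma 2 it satisfies $\pi(\mathbf r)\le M$.

Hence $\max_{\pi(\mathbf r)\le M}|a_{\mathbf r}|$ is a norm on each of the spaces $\mathcal P_A$ that make up $\Sigma_{M,s}$. Each $A$ involves at most $n$ variables, so up to relabelling there are $O(1)$ of these spaces. It follows that for every $p\in\Sigma_{M,s}$ there is an $\mathbf r$ with

$$\pi(\mathbf r)\le M,\qquad|\mathbf r|\le s,\qquad|p(\mathbf 0)|\lesssim|a_{\mathbf r}|.\tag{9}$$

*Step 2: the design.* Fix $W\in[1,d^k]$. Write $W=d^{t+1}/b$, where $t=\lfloor\log_dW\rfloor\le k$ and $1<b\le d$. Partition $[d]$ into at most $2d/b$ groups of size at most $2b$.

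Choose $U\subseteq\{0,\dots,s\}^d$ with $|U|=O(\log d)$ whose projection onto any $n$ coordinates is all of $\{0,\dots,s\}^n$. Such a set exists because $N$ independent uniform vectors fail with probability at most $d^n(s+1)^n(1-(s+1)^{-n})^N$.

For every $I\subseteq[d]$ with $|I|=t$, every group $G$ and every $\mathbf u\in U$, include in $X$ the point

$$x_j=1-\frac{\rho_ju_j}{2s},\qquad\rho_j=\begin{cases}1,&j\in I,\\1/b,&j\in G\setminus I,\\1/d,&\text{otherwise.}\end{cases}$$

Here $1-x_j\le\frac12$ and $\sum_j(1-x_j)\le(t+3)/2$. Since $1/(1-y)\le4^y$ on $[0,\frac12]$, each point costs at most $2^{\gamma(t+3)}$. There are at most $2W|U|$ points, so $c(X)=O(W\log d)$.

*Step 3: the norming constant.* Let $p\in\Sigma_{M,s}$ and take $\mathbf r$ from (9). Order the coordinates so that $r_{j_1}\ge r_{j_2}\ge\cdots$. Take $I=\{j_1,\dots,j_t\}$, let $G$ be the group containing $j_{t+1}$, and put $\nu=r_{j_{t+1}}$.

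For this $I$ and $G$, the value $p(\mathbf x)$ is a polynomial in $\mathbf u$ of degree at most $s$, involving at most $n$ variables. The design samples it on the full grid $\{0,\dots,s\}^n$, so its coefficients are $O(\max_X|p|)$. The coefficient of $\mathbf u^{\mathbf r}$ is $a_{\mathbf r}\boldsymbol\rho^{\mathbf r}(2s)^{-|\mathbf r|}$, and therefore

$$|p(\mathbf 0)|\lesssim\boldsymbol\rho^{-\mathbf r}\max_X|p|,\qquad\boldsymbol\rho^{-\mathbf r}\le b^\nu d^{\sum_{i>t+1}r_{j_i}}=\frac{d^{\sum_j\min\{r_j,\nu\}}}{W^\nu}.$$

If $\nu=0$ the last expression is $1$. Otherwise $\sum_j\min\{r_j,\nu\}\le D_\nu$. So $X$ is $L$-norming for $\Sigma_{M,s}$ with

$$L\lesssim\max\Big\{1,\ \max_{1\le\nu\le s}d^{D_\nu}/W^\nu\Big\}.$$

*Step 4: the budget.* Take $W=\min\{a\Phi,d^k\}$ for a constant $a\ge1$. If $W=d^k$, then $d^{D_\nu}/W^\nu\le1$ because $D_\nu\le\nu k$. Otherwise $d^{D_\nu}/W^\nu\le\Lambda/a$.

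Apply Lemma 4 in the fixed case, and Lemma 5 with $K=n$ in the sequential case. The resulting method costs $O(a\Phi\log d)$. Its stability constant is at most $K_0\max\{1,\Lambda/a\}$, where $K_0\ge1$ does not depend on $a$, $d$ or $\Lambda$. With $a=K_0$ and $\Lambda_0\ge K_0$, the method is $\Lambda$-stable. ∎
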